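# A short error analysis of randomly shifted lattice rules for mixed-integer two-stage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of the estimate of Leövey and Römisch for the root mean square error of optimal values when a mixed-integer two-stage program is discretized by good randomly shifted lattice rules. We assume a compact first-stage set, finitely many integer decisions, primal and dual feasibility for all values of the random vector in $\mathbb R^d$, and a regular product density with finite fourth moments. The integrands then turn out to be locally Lipschitz in the random vector, and interpolation on one fixed grid proves the estimate. No geometric condition and no condition on ANOVA terms is needed. The constant depends on the program, and an example shows that it cannot be controlled by the second order ANOVA approximations alone. Under the geometric condition and for $d\ge3$, we also obtain a short proof that the ANOVA terms of order at most two are continuously differentiable and have square integrable mixed Sobolev derivatives.

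## 1 Introduction

In a two-stage stochastic program one minimizes an integral that depends on a first-stage decision $x$. The integrand $f_x$ contains the optimal value of a second-stage problem, which here is a mixed-integer linear program. In computations the integral is replaced by a quadrature rule, and one wants to know how much the minimum changes. Randomly shifted lattice rules converge with order close to one in weighted tensor product Sobolev spaces [5, 11], but $f_x$ is usually too rough to belong to these spaces.

Leövey and Römisch [8, Theorem 3] bound the root mean square error of the optimal value by a term of order close to one plus a small remainder that tends to zero. They split $f_x$ into its second order ANOVA approximation and a rest. The Sobolev norm of the first part is estimated through derivatives of ANOVA projections, and the rest is treated by Fourier analysis. This approach builds on the smoothing effect of integration [2], on work for linear recourse [3, 7], and on a smoothness theorem [8, Theorem 1] whose proof is given in [9].

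Our proof of the error estimate has two steps. First, the feasibility assumption of [8] implies that the feasible integer decisions do not depend on the random vector. Hence the $f_x$ satisfy a common local Lipschitz estimate (Section 2). Second, we interpolate all $f_x$ by the same finitely many hat functions and apply the lattice rule bound to these (Section 4). Apart from that bound, which is a hypothesis of the theorem, we use only textbook linear programming and integration theory. The Lipschitz estimate also gives a short proof of the smoothness theorem, with the necessary restriction $d\ge3$ (Section 3). That theorem is not used in the error analysis.

The argument also repairs a step in [8], where a supremum over $x$ is moved outside an expectation. Section 5 shows that this step, and the particular constant it produces, are not valid in general. The theorem stated in [8] leaves the constant unspecified, and we prove it in full.

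Several ingredients have precedents. For linear recourse, the decomposition by optimal bases goes back to [15], and the Lipschitz estimate is known from stability theory [12]. Lipschitz continuity of mixed-integer value functions is derived in [1] by enumerating the integer decisions under a complete continuous recourse condition. Reducing an equicontinuous family to finitely many functions is a classical device for uniform laws of large numbers, see [13] and [14]. Consistency of randomized quasi-Monte Carlo approximations of stochastic programs is studied in [4, 10].

## 2 The two-stage model and its integrands

Let $X\subseteq\mathbb R^m$ be nonempty and closed, and let $P$ be a Borel probability measure on $\mathbb R^d$. We study

$$v(P)=\inf_{x\in X}\int_{\mathbb R^d}f_x(\xi)\,P(d\xi),\qquad f_x(\xi)=\langle c,x\rangle+\Phi\big(q(\xi),h(\xi)-Vx\big),\tag{1}$$

where $q=(q_1,q_2)$ and $h$ are affine, and

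$$\Phi(p,t)=\inf\{\langle p_1,y\rangle+\langle p_2,z\rangle: W_1y+W_2z\le t,\ y\in\mathbb R^{m_1},\ z\in\mathbb Z^{m_2}\}\quad(t\in\mathbb R^r).\tag{2}$$

The assumptions are numbered as in [8].

**(A1)** $W_1$ and $W_2$ are rational.

**(A2)** Only finitely many vectors $z$ occur in feasible points of (2) as $t=h(\xi)-Vx$ varies with $(x,\xi)\in X\times\mathbb R^d$.

**(A3)** Problem (2) is feasible for all these $t$.

**(A4)** For each $\xi\in\mathbb R^d$ there is $\pi\le0$ with $W_1^\top\pi=q_1(\xi)$ and $W_2^\top\pi=q_2(\xi)$.

**(A5)** The fourth moments of $P$ are finite.

**(A6)** $P$ has a density $\rho(\xi)=\prod_i\rho_i(\xi_i)$, where each $\rho_i$ is positive and continuously differentiable, and $\rho_i,\rho_i'$ are bounded.

Our proofs do not need (A1). In [8], finiteness in (A2) is required over all feasible right-hand sides, which implies the version above. We write $\|\cdot\|$ for the maximum norm and put $\omega(\xi)=1+\|\xi\|$.

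**Proposition 1.** *Assume (A2)–(A4) and let $X$ be bounded. There is a constant $L$ such that*

$$|f_x(\xi)|\le L\,\omega(\xi)^2\quad\text{and}\quad|f_x(\xi)-f_x(\xi')|\le L\,\omega(\xi)\,\|\xi-\xi'\|\tag{3}$$

*for all $x\in X$ and all $\xi,\xi'\in\mathbb R^d$ with $\|\xi-\xi'\|\le1$.*

*Proof.* Write $h(\xi)=h_0+H\xi$, and let $K$ be the closed convex cone $W_1\mathbb R^{m_1}+\mathbb R^r_+$. An integer vector $z$ is feasible at $(x,\xi)$ if and only if

$$h_0+H\xi-Vx-W_2z\in K .$$

By (A3) this relation holds at $(x,j\xi)$ for each $j\in\mathbb N$ with some $z_j$, and the $z_j$ are bounded by (A2). Dividing by $j$ and letting $j\to\infty$ gives $H\xi\in K$. The same holds for $-\xi$, so $K+H\xi=K$. Thus the finite nonempty set $Z(x)$ of feasible $z$ does not depend on $\xi$, and $f_x=\min_{z\in Z(x)}F_{x,z}$ with

$$F_{x,z}(\xi)=\langle c,x\rangle+\langle q_2(\xi),z\rangle+\min\{\langle q_1(\xi),y\rangle:W_1y\le h(\xi)-Vx-W_2z\}.$$

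For every $\xi$ this linear program is feasible, and it is dual feasible by (A4). Its standard form, with matrix $(W_1,-W_1,\mathrm{Id})$, therefore has a basis that is both primal and dual feasible. The points $\xi$ at which a given basis has this property form a closed convex polyhedron. On that polyhedron $F_{x,z}$ is a polynomial in $\xi$ of degree at most two, with coefficients affine in $x$.

There are finitely many bases and vectors $z$, and $X$ is bounded. Hence all these polynomials satisfy (3) with one constant. The segment from $\xi$ to $\xi'$ splits into finitely many closed subsegments, each contained in one polyhedron, and $\omega\le2\omega(\xi)$ on it. Summing over the subsegments gives (3) for all $F_{x,z}$ with twice that constant. Both inequalities pass to the minimum over $Z(x)$. $\square$

Thus, although $\Phi$ may have jumps, the functions $f_x$ have none under these assumptions.

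## 3 Smoothness of the ANOVA terms

Assume (A2)–(A6). Let $I(g)=\int g\,dP$, let $\|\cdot\|_{2,\rho}$ be the norm of $L_2(P)$, and put $\sigma(g)=\|g-I(g)\|_{2,\rho}$. For $k\in\mathfrak D=\{1,\dots,d\}$, let $P_k$ integrate out the variable $\xi_k$ against $\rho_k$. The ANOVA terms of $f\in L_2(P)$ and its second order approximation are

$$f_u=\prod_{k\in u}(\mathrm{Id}-P_k)\prod_{k\notin u}P_k\,f\quad(u\subseteq\mathfrak D),\qquad f^{(2)}=\sum_{|u|\le2}f_u.\tag{4}$$

The terms $f_u$ add up to $f$. The effective superposition dimension of $f$ satisfies $d_S(\varepsilon)\le2$ precisely when $\|f-f^{(2)}\|_{2,\rho}\le\sqrt\varepsilon\,\sigma(f)$.

The geometric condition of [8] concerns the polyhedra on which $f_x$ is linear-quadratic. We need only the following part of it.

**(A7)** For each $x\in X$, the space $\mathbb R^d$ is covered by finitely many $d$-dimensional convex polyhedra, on each of which $f_x$ is a polynomial of degree at most two, and none of their facets is parallel to a coordinate axis.

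To obtain this from the formulation in [8], pass to the closures of the pieces, using the continuity of $f_x$, and discard those of lower dimension. For linear recourse, the next result corresponds to those of [3, 7].

**Theorem 1.** *Assume (A2)–(A7), fix $x\in X$ and let $f=f_x$. Every $f_u$ with $u\ne\mathfrak D$ is continuously differentiable and has Sobolev derivatives of first and second order in $L_2(P)$. In particular, if $d\ge3$, the terms with $|u|\le2$ are continuously differentiable and all their mixed first Sobolev derivatives belong to $L_2(P)$.*

*Proof.* Let $\mathcal C$ be the linear space of continuously differentiable functions $F$ that satisfy, for some constant $C$,

$$|F|\le C\omega^2,\qquad\|\nabla F\|\le C\omega,\qquad\|\nabla F(\xi)-\nabla F(\xi')\|\le C\omega(\xi)\|\xi-\xi'\|\quad(\|\xi-\xi'\|\le1).$$

The gradient of such an $F$ is locally Lipschitz. Its first and second Sobolev derivatives are $O(\omega)$ and so belong to $L_2(P)$. By (A5) and differentiation under the integral sign, each $P_k$ maps $\mathcal C$ into itself. For $u\ne\mathfrak D$ the second product in (4) is nonempty. It therefore suffices to show that $P_kf\in\mathcal C$ for every $k$.

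Write $\xi=(s,\zeta)$ with $s=\xi_k$. By (A7) the facets lie in finitely many hyperplanes $s=\ell_j(\zeta)$ with affine $\ell_j$. For each $\zeta$, the function $f$ is differentiable at $(s,\zeta)$ for all but finitely many $s$. Proposition 1, applied with $X=\{x\}$, dominates the difference quotients. Hence $P_kf=O(\omega^2)$, and its partial derivatives exist everywhere and are given by

$$\Gamma(\zeta)=\int_{\mathbb R}\nabla_\zeta f(s,\zeta)\,\rho_k(s)\,ds=O(\omega(\zeta)).$$

Let $\|\zeta-\zeta'\|\le1$, and let $S$ be the union of the closed intervals with endpoints $\ell_j(\zeta)$ and $\ell_j(\zeta')$. If $s\notin S$, the segment from $(s,\zeta)$ to $(s,\zeta')$ meets none of the hyperplanes. It then lies in the interior of one polyhedron, so the gradients at its ends differ by $O(\|\zeta-\zeta'\|)$.

The set $S$ has length $O(\|\zeta-\zeta'\|)$. On $S$ we have $|s|=O(\omega(\zeta))$, so both gradients are $O(\omega(\zeta))$ for almost every $s\in S$. Since $\rho_k$ is bounded, integration over $S$ and its complement gives

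$$\|\Gamma(\zeta)-\Gamma(\zeta')\|=O\big(\omega(\zeta)\|\zeta-\zeta'\|\big),$$

with a constant independent of $\zeta$ and $\zeta'$. Thus $P_kf\in\mathcal C$. Finally, if $|u|\le2$, then $f_u$ depends on at most two variables, and its mixed derivatives in three or more distinct variables vanish. $\square$

*Remark 1.* The restriction $d\ge3$ is not stated in [8, Theorem 1], but it is necessary. For $d\le2$ the terms with $|u|\le2$ add up to $f$, and $f(\xi)=|\xi_1+\dots+\xi_d|$ is an admissible integrand.

The continuity supplied by Proposition 1 is also essential. Let $d\ge3$, let $\theta=\max\{\xi_1+2\xi_2,\,2\xi_1+\xi_2\}$, and let $f$ be the indicator function of $\{\theta+\xi_3+\dots+\xi_d\le0\}$. Its jumps lie on two hyperplanes that are not parallel to any axis. However, $\sum_{u\subseteq\{1,2\}}f_u$ is the distribution function of $\xi_3+\dots+\xi_d$ evaluated at $-\theta$, and this has a kink along $\xi_1=\xi_2$.

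## 4 Error of the optimal value for randomly shifted lattice rules

Fix weights $\gamma_i>0$ and positive continuous functions $\psi_i$. As in [8], let $\mathbb F_d$, with norm $\|\cdot\|_{\gamma,\psi}$, be the tensor product of the univariate Sobolev spaces with squared norms

$$\Big(\int_{\mathbb R}g\rho_i\Big)^2+\frac1{\gamma_i}\int_{\mathbb R}(g')^2\psi_i^2\qquad(i\in\mathfrak D).$$

It contains every product $\prod_ig_i(\xi_i)$ of compactly supported Lipschitz functions.

A randomly shifted lattice rule uses the fractional parts of $j\mathbf g/n+\Delta$, $j=1,\dots,n$. Here the components of $\mathbf g$ are integers prime to $n$, and $\Delta$ is uniformly distributed on $[0,1]^d$. Applying the inverse marginal distribution functions to these points gives nodes $\xi^j\in\mathbb R^d$, and we set $Q_n(g)=\frac1n\sum_jg(\xi^j)$. Each node has distribution $P$, so the triangle inequality yields

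$$\big(\mathbb E|Q_n(g)|^2\big)^{1/2}\le\|g\|_{2,\rho}.\tag{5}$$

In [8] the corresponding bound is derived from the Fourier formula of [6].

Let $\varphi$ be Euler's totient function and $\delta\in(0,\frac12]$. The hypothesis on the rules in [8, Theorem 3] is

$$\big(\mathbb E|I(g)-Q_n(g)|^2\big)^{1/2}\le C(\delta)\,\|g\|_{\gamma,\psi}\,\varphi(n)^{-1+\delta}\qquad(g\in\mathbb F_d).\tag{6}$$

For suitable weights such rules are constructed in [11]. Put

$$v(Q_n)=\inf_{x\in X}Q_n(f_x),\qquad e_n=\Big(\mathbb E\sup_{x\in X}|I(f_x)-Q_n(f_x)|^2\Big)^{1/2}.$$

Since the $f_x$ are continuous, the infimum and the supremum are semicontinuous functions of the nodes and hence measurable.

**Theorem 2.** *Assume (A2)–(A6), let $X$ be compact, and let the rules $Q_n$ satisfy (6). For every $\eta>0$ there are a constant $\bar C$ and a sequence $a_n\to0$ with $0\le a_n\le\eta$ such that*

$$\big(\mathbb E|v(P)-v(Q_n)|^2\big)^{1/2}\le e_n\le C(\delta)\,\bar C\,\varphi(n)^{-1+\delta}+a_n.\tag{7}$$

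*The constant $\bar C$ depends only on $\eta$, the program (1) and the norm of $\mathbb F_d$. For any $\varepsilon>0$ one may take $\eta=\sqrt\varepsilon\,\sup_{x\in X}\sigma(f_x)$, even if this number is zero.*

*Proof.* The first inequality holds because the infima of two bounded functions differ by at most their uniform distance.

For $R\in\mathbb N$ consider the grid $G=R^{-1}\mathbb Z^d\cap[-R,R]^d$ and the hat functions

$$\chi_b(\xi)=\prod_{i=1}^d\max\{0,\,1-R|\xi_i-b_i|\}\qquad(b\in G).$$

They belong to $\mathbb F_d$, and $\chi_b(\xi)=0$ unless $\|\xi-b\|\le1/R$. Their sum is at most one everywhere and equals one on $[-R,R]^d$. Hence (3) gives, for every $x\in X$,

$$\Big|f_x-\sum_bf_x(b)\chi_b\Big|\le\sum_b|f_x-f_x(b)|\,\chi_b+\Big(1-\sum_b\chi_b\Big)|f_x|\le w_R,$$

where

$$w_R=\frac LR\,\omega+L\,\omega^2\,\mathbb 1_{\{\|\xi\|>R\}}.$$

By (A5) we can fix $R$ with $2\|w_R\|_{2,\rho}\le\eta$. Neither $\chi_b$ nor $w_R$ depends on $x$, and $I$ and $Q_n$ are positive linear functionals. Therefore

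$$\sup_{x\in X}|I(f_x)-Q_n(f_x)|\le L\sum_b\omega(b)^2\,|I(\chi_b)-Q_n(\chi_b)|+I(w_R)+Q_n(w_R).$$

Taking root mean squares and using (5) and (6), we obtain

$$e_n\le C(\delta)\,\bar C\,\varphi(n)^{-1+\delta}+\eta,\qquad\bar C=L\sum_{b\in G}\omega(b)^2\|\chi_b\|_{\gamma,\psi}.\tag{8}$$

Such a bound holds for every $\eta>0$, and $\varphi(n)\to\infty$. Hence $e_n\to0$. The sequence $a_n=\min\{e_n,\eta\}$ thus tends to zero, and (8) implies (7).

If $\sup_x\sigma(f_x)=0$, then every $f_x$ is constant, because it is continuous and $\rho>0$. In this case $e_n=0$ and we take $a_n=0$. $\square$

Theorem 3 of [8] follows with $\hat C(\delta)=C(\delta)\bar C$. Its further hypotheses, namely (A1), (A7), $d_S(\varepsilon)\le2$ and $f_x^{(2)}\in\mathbb F_d$, are not needed. The remainder bound is written there as $\sqrt\varepsilon\,\sigma(f)$ without specifying $x$. We read it as the supremum over $X$, since the proof in [8] takes that supremum. Theorem 2 equally permits $\sqrt\varepsilon\,\sigma(f_x)$ for any nonconstant $f_x$.

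*Remark 2.* Low effective dimension does give a more informative constant for a single integrand. Suppose that $d_S(\varepsilon)\le2$ and $f_x^{(2)}\in\mathbb F_d$. Applying (6) to $f_x^{(2)}$ and (5) to the mean zero function $f_x-f_x^{(2)}$ gives

$$\big(\mathbb E|I(f_x)-Q_n(f_x)|^2\big)^{1/2}\le C(\delta)\|f_x^{(2)}\|_{\gamma,\psi}\,\varphi(n)^{-1+\delta}+\sqrt\varepsilon\,\sigma(f_x).\tag{9}$$

The last term may be replaced by its minimum with $e_n$, which tends to zero. This recovers the estimate for fixed $x$ in the proof in [8].

## 5 An example concerning the constant

In [8] the error of the optimal value is bounded by the supremum over $x$ of the left-hand side of (9). This would give (7) with $\bar C=\sup_x\|f_x^{(2)}\|_{\gamma,\psi}$. We show that both conclusions can fail under (A1)–(A7) as stated above, even when $d_S(\varepsilon)\le2$ and $f_x^{(2)}\in\mathbb F_d$.

Let $d=3$ and $\psi_i(t)=e^{-|t|}$. Let all $\rho_i$ equal a smooth, even, positive density that is constant on $[-1,1]$ and agrees with the standard normal density outside a bounded interval. For normal marginals and these weights, rules satisfying (6) exist for every $\delta\in(0,\frac12]$ by [11]. The same lattices serve here. Indeed, the increasing map that carries one marginal distribution to the other is a diffeomorphism equal to the identity outside a bounded interval, so it induces an isomorphism of the Sobolev spaces.

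Choose a tetrahedron in $(0,1)^3$, with barycenter $b^*$ and barycentric coordinates $\beta_1,\dots,\beta_4$, such that none of the planes $\beta_i=0$ and $\beta_i=\beta_j$ $(i\ne j)$ is parallel to an axis. Put

$$T=\max\{0,4\min_i\beta_i\},\qquad g(\xi)=\sum_{\nu\in\{-1,1\}^3}\nu_1\nu_2\nu_3\,T(\nu_1\xi_1,\nu_2\xi_2,\nu_3\xi_3).$$

The function $g$ is odd in each variable, vanishes outside $(-1,1)^3$, and satisfies $g(-b^*)=-1$. For $0<\tau\le\frac14$ define

$$f_x(\xi)=\xi_1+\tau^{-1}g\big((\xi-x)/\tau\big),\qquad x\in X=[-\tfrac12,\tfrac12]^3.\tag{10}$$

These are integrands of the form (1). The function $T$, and hence $g$, is a difference of two maxima of finitely many affine functions. So we may write

$$\tau^{-1}g(\xi/\tau)=\max_i\lambda_i(\xi)-\max_j\big(\langle\mu_j,\xi\rangle+\alpha_j\big)$$

with affine $\lambda_i$. Take an integer $M\ge2\max_{j,\,x\in X}|\langle\mu_j,x\rangle|$. Then $f_x(\xi)$ is the minimum of

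$$y_1+y_2+\sum_jz_j\big(\xi_1-\langle\mu_j,\xi\rangle-\alpha_j\big)$$

over real $y_1,y_2$ and integers $z_j\ge0$ subject to

$$\sum_jz_j=1,\qquad y_1\ge\lambda_i(\xi-x)\ \text{ for all }i,\qquad y_2\ge\langle\mu_j,x\rangle-M(1-z_j)\ \text{ for all }j.$$

Conditions (A1)–(A3), (A5) and (A6) are immediate. The continuous relaxation is feasible and bounded below, so (A4) follows by duality. The choice of the tetrahedron gives (A7).

The second summand in (10) is supported where $\rho$ is constant, and it is odd about $x$ in each variable. Every $P_k$ therefore annihilates it. Consequently

$$v(P)=0,\qquad f_x^{(2)}=\xi_1\in\mathbb F_3,\qquad\|f_x-f_x^{(2)}\|_{2,\rho}^2=\kappa\tau,\qquad\sigma^2(f_x)=\sigma^2(\xi_1)+\kappa\tau,$$

where $\kappa=\rho(0)\int g^2\,d\xi$. For any fixed $\varepsilon>0$ and all small $\tau$, every $f_x$ thus has $d_S(\varepsilon)\le2$. The right-hand side of (9) stays bounded as $\tau\to0$, uniformly in $x$.

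Now fix $n$ and the lattice. With positive probability the node $\xi^1$ lies in $[-\frac14,\frac14]^3$. For such a shift, choose $x=\xi^1+\tau b^*\in X$. The nodes are distinct, so for small $\tau$ the second summand in (10) vanishes at all other nodes. Hence

$$v(Q_n)\le Q_n(f_x)=Q_n(\xi_1)-\frac1{n\tau}\longrightarrow-\infty\qquad(\tau\to0).$$

By Fatou's lemma, $\mathbb E|v(P)-v(Q_n)|^2\to\infty$. Thus, if $a_n\le\sqrt\varepsilon\sup_x\sigma(f_x)$ is required, the constant in (7) must tend to infinity, although $P$, $X$, $\varepsilon$, the rules and the functions $f_x^{(2)}$ do not change.

## 6 Conclusions

With finitely many integer decisions and primal and dual feasibility on all of $\mathbb R^d$, mixed-integer two-stage integrands obey the same local Lipschitz estimate as linear ones. Under the remaining hypotheses of [8], this estimate leads directly to the error bound for optimal values and, for $d\ge3$, to the smoothness of the low order ANOVA terms.

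The constant in (8) may grow rapidly with $d$ and $1/\eta$. Since (7) holds whatever the effective dimension is, a bound of this form does not by itself explain the fast convergence observed numerically in [8]. Effective dimension enters through the estimate (9) for a fixed decision. Section 5 shows that carrying its constant over to optimal values requires further information on the family of integrands.
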